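# Nearly Orthogonal Sparse Principal Components Can Be Far from All Orthogonal Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Principal Component Analysis (SPCA) asks for $k$ orthonormal vectors, each with at most $r$ nonzero entries, that explain as much variance as possible. Solvers typically return vectors that are exactly sparse but only nearly orthogonal. We ask how small the orthogonality violation must be before it can be removed at little cost. For every sufficiently large fixed $r$, the answer is doubly exponentially small in $k$. We construct $r$-sparse unit vectors with total violation at most $2^{-2^{k^c}}$ that explain a constant factor more variance than any orthonormal family, even one with $(1+c)r$ nonzeros per vector. Conversely, a violation of $2^{-2^{O(rk)}}$ can always be removed without changing the sparsity. We also show that approximating the optimal explained variance within a constant factor is hard for the existential theory of the reals, already at constant sparsity. The proofs use an encoding of polynomial equations by sparse vectors that remains valid when the supports are allowed to change.

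## 1 Introduction

In ordinary PCA, approximate orthogonality is harmless. If $\|V^\top V-I\|_2\le\varepsilon<1$, the polar factor of $V$ is orthonormal and lies within $\varepsilon$ of $V$. In SPCA this repair is unavailable, because the polar factor is usually dense. Yet the Truncated Power Method (TPower) with deflation [16, 20] and penalty methods [7, 8] generally return components that are only approximately orthogonal.

The issue is visible in the analysis of Transformer-based SPCA by Liu, Chen and Wen [15]. Their network emulates TPower, and its output is hard-thresholded to make it sparse. Their loss compares this output with the optimum over the set $\mathcal S_{r,k}$ of sparse orthonormal frames. Their generalization bound then assumes that the output lies in $\mathcal S_{r,k}$, which thresholding does not ensure. One would expect an accurate enough output to be close to that set. This suggests a question:

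*How nearly orthogonal must $k$ sparse vectors be, to guarantee that equally sparse orthonormal vectors lie nearby?*

**Our Contributions.** We determine the scale of the required tolerance.

- **Failure of Rounding:** At constant sparsity, a violation of $2^{-2^{k^c}}$ is not small enough. Every exactly orthonormal replacement may lose a constant fraction of the total explained variance. This holds even if it uses new supports, arbitrarily many new features, and $cr$ more nonzeros per component (Theorem 4.1).
- **Converse Bounds:** A doubly exponentially small violation does suffice. If each feature appears in a bounded number of components, as in our example, then $O(r)$ extra nonzeros make the tolerance independent of $k$ (Theorem 4.2).
- **Hardness of Certification:** Approximating the SPCA optimum within some constant factor is $\exists\mathbb R$-hard. Unless $\mathrm{NP}=\exists\mathbb R$, even approximate lower bounds on the optimum lack efficiently checkable certificates (Theorem 4.3).

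### 1.1 Related Works

**Orthogonality in SPCA.** Cory-Wright and Pauphilet [7, 8] optimize several sparse components jointly and drive the violation down with penalties. The closest work is by Del Pia and Zhou [9], who give an approximation scheme with exactly orthonormal output when the rank and $k$ are fixed. They repair pairs of columns with large overlap by local updates, and they treat the remaining pairs with exact real algebraic geometry. Our results explain why a numerical tolerance cannot cheaply replace such an exact step when $k$ grows.

**Hardness and Stability.** SPCA is NP-hard to solve and to approximate for one component [6, 17], and NP-hard for two components at rank two [9]. These results leave open whether good values can be certified. For one component, a rounded vector is such a certificate. Our question is also a sparse analogue of the Paulsen problem, where the side constraint is equality of norms and the answer is polynomial [11, 14].

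**Tools.** Encoding arithmetic by geometric constraints is the idea behind Mnëv's universality theorem [18], and repeated squaring is the standard source of doubly exponential behavior. One of our gadgets is modelled on a configuration of Kochen and Specker [13]. To obtain a constant loss we use Dinur's gap amplification [10, 19]. Baartse and Meer [4] carried it over to the reals, and Stade [21] gave a version for $\exists\mathbb R$. We claim no novelty for the amplification scheme. We prove the version we need because we must also control residuals at points that are not solutions.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|_2$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Logarithms have base two. The letter $C$ denotes an absolute constant that may change between occurrences.

### 2.2 SPCA and Sparse Frames

An *$r$-sparse frame* is a matrix $V=[v_1,\dots,v_k]\in\mathbb R^{d\times k}$, $d\ge k$, whose columns are unit vectors with at most $r$ nonzeros. Its *violation* is
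$$\operatorname{viol}(V)=\sum_{i\ne j}|\langle v_i,v_j\rangle|.$$
This dominates both the operator norm and the Frobenius norm of $V^\top V-I$. As in [15], $\mathcal S_{r,k}$ is the set of $r$-sparse frames with zero violation. For positive semidefinite $A$, let
$$\Phi_r(A)=\max_{U\in\mathcal S_{r,k}}\operatorname{Tr}(U^\top AU).$$

### 2.3 Polynomial Systems

A *system* $\mathcal E$ is a finite list of real polynomial equations, with repetitions allowed. We measure failure in two ways.

- The *residual* $\operatorname{res}(\mathcal E,x)$ is the largest absolute difference between the two sides of an equation at the assignment $x$.
- The quantity $\operatorname{unsat}(\mathcal E)$ is the minimum, over all real assignments, of the fraction of equations that do not hold exactly.

An equation $P=0$ is *small* if $P$ has degree at most two, at most eight variables, and integer coefficients whose absolute values sum to at most eight. A system is *elementary* if each equation has one of the forms
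$$x=1,\qquad x=y,\qquad x+y=z,\qquad x^2=y,$$
with distinct variables. It is *$B$-bounded* if each variable occurs in at least one and at most $B$ equations.

The class $\exists\mathbb R\supseteq\mathrm{NP}$ consists of the problems that reduce in polynomial time to real solvability of integer polynomial systems.

## 3 Sparse Frames for Polynomial Systems

Fix a $B$-bounded elementary system $\mathcal E$ and an assignment with values in $[1,B]$. The assignment need not be a solution. Here $B$ is the absolute constant of Lemma A.1. We first build a *template*: a set of columns in which certain pairs are declared *linked*. Unspecified entries are zero.

1. *Variable Columns.* Each variable $x$ has two rows $x^0,x^1$, and a column $\pi_x$ with entries $(x,-1)$ on them.

2. *Equation Columns.* Each equation has two columns $F,G$, given below on the rows $x^0,x^1,y^0,y^1,z^0,z^1$ of its variables.

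| Equation | $F$ | $G$ | $\langle F,G\rangle$ |
|---|---|---|---|
| $x=1$ | $(1,x)$ | $(-1,1)$ | $x-1$ |
| $x=y$ | $(1,x,1,y)$ | $(0,1,0,-1)$ | $x-y$ |
| $x+y=z$ | $(1,x,1,y,1,z)$ | $(0,1,0,1,0,-1)$ | $x+y-z$ |
| $x^2=y$ | $(1,x,1,y)$ | $(1,x,-1,-1)$ | $x^2-y$ |

We link $F$ to $G$ and to the column of each variable in the equation. In the last case we also link $G$ to $\pi_x$.

3. *Ties.* In each equation column, consider the entries displayed as $\pm1$. For any two consecutive ones, with values $s,s'$ in rows $a,b$, create a row $o$ and seven columns, given on $(a,b,o)$ by
$$p=(s,-s',0),\quad f^\pm=(s,s',\pm1),\quad g^\pm=(s,0,\pm1),\quad h^\pm=(0,s',\pm1).$$
Link $p$ to the equation column and to $f^+$ and $f^-$. Also link consecutive members of $f^+,g^-,g^+,f^-$ and of $f^+,h^-,h^+,f^-$.

All linked pairs other than the pairs $(F,G)$ are orthogonal. Every row and column has a bounded number of nonzeros. We may append empty columns, at most doubling the number of columns. The resulting number $k$ satisfies $k\le C|\mathcal E|$.

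We now complete the template to a frame. Let the integer constant $K$ bound all template inner products in absolute value. For each unlinked pair of columns that share a row and have inner product $g$, add two new rows. Put $(1,1)$ in the first column and $(K+1,-K-1-g)$ in the second. The pair becomes orthogonal.

Choose a constant $r_0\ge5$ so that every column now has at most $r_0/5$ nonzeros. Give each column *private rows*, in which it has entry $1$ and all other columns vanish, until it has exactly $r_0$ nonzeros. Normalize the columns and call the result $V_0$. There are absolute constants $\beta\in(0,1]$, $m_0$ and $\Delta$ such that:

- every nonzero entry of $V_0$ has magnitude at least $\beta$;
- every row has at most $m_0$ nonzeros;
- every column shares a row with at most $\Delta$ other columns.

Finally, for permutation matrices $\Pi_1,\dots,\Pi_t$, stack $t$ *layers* and any number of zero rows:
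$$V=t^{-1/2}\begin{bmatrix}V_0\Pi_1\\ \vdots\\ V_0\Pi_t\\ 0\end{bmatrix}.\tag{1}$$
Two columns are *adjacent in layer $l$* if they share a row of that layer. The pairs $(F,G)$ are disjoint, and the columns had norm at least one before normalization. Hence $V$ is a $tr_0$-sparse frame with
$$\|V^\top V-I\|_2\le\operatorname{res}(\mathcal E,x),\qquad \operatorname{viol}(V)\le k\operatorname{res}(\mathcal E,x).\tag{2}$$

## 4 Theoretical Results

Complete proofs appear in Appendix A.

### 4.1 Failure of Rounding

**Theorem 4.1 (Instability of sparse orthonormal frames).** *There are absolute constants $c>0$, $r_1$ and $m_0$ with the following property. Let $r\ge r_1$, let $k$ be sufficiently large in terms of $r$, and let $d\ge rk$. Put $R=\lfloor(1+c)r\rfloor$. Then there is an $r$-sparse frame $V\in\mathbb R^{d\times k}$, with at most $m_0$ nonzeros per row, such that*
$$\operatorname{viol}(V)\le 2^{-2^{k^c}},$$
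*while $A=VV^\top$ satisfies*
$$\operatorname{Tr}(V^\top AV)\ge k\qquad\text{and}\qquad \Phi_R(A)\le(1-c)k.$$
*In particular, $\|U-V\|_F^2\ge ck$ for every $U\in\mathcal S_{R,k}$.*

**Proof sketch.** The equations $2y_0=1$, $y_{i+1}=y_i^2$, $y_n=0$ have no solution, but they admit residual $2^{-2^n}$. This contradiction is fragile, since deleting one equation removes it. Gap amplification produces a system of polynomial size with a comparable residual, in which every assignment violates a constant fraction of the equations. Its frame (1) is nearly orthonormal by (2).

The private rows force any good $U\in\mathcal S_{R,k}$ to be close to $V$, up to signs and order. Such a $U$ may use new nonzeros to cancel the inner product of a linked pair. For randomly permuted layers, each new nonzero helps only a bounded number of pairs on average. In some layer, therefore, almost all linked pairs are orthogonal on their template rows alone. The entries of $U$ in that layer solve almost all the equations exactly, which is impossible.

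**Example 4.1 (Almost sparse eigenvectors).** Let $Q$ be the polar factor of $V$, and let $\varepsilon=\operatorname{viol}(V)$. Then $\|Q-V\|_2\le\varepsilon$ and $\|QQ^\top-A\|_2\le\varepsilon$. So the covariance $QQ^\top$ has $k$ orthonormal leading eigenvectors, each within $2^{-2^{k^c}}$ of an $r$-sparse vector. Nevertheless, no member of $\mathcal S_{r,k}$ explains more than a fraction $1-c+\varepsilon$ of its variance.

For $A=VV^\top$, the loss $\Phi_r(A)-\operatorname{Tr}(V^\top AV)$ of [15] is at most $-ck$, although it is nonnegative on $\mathcal S_{r,k}$. This does not contradict [15], where the true eigenvectors are exactly sparse and the output is assumed exactly orthonormal. It shows that the loss behaves very differently when both properties hold only to high precision.

### 4.2 Tolerance and Sparsity Tradeoff

The next theorem shows that both the doubly exponential scale and the linear number of extra nonzeros in Theorem 4.1 are of the right form.

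**Theorem 4.2 (Sufficient conditions for rounding).** *Let $V\in\mathbb R^{d\times k}$ be an $r$-sparse frame.*

*(a) There is an absolute constant $C$ such that, if $0<\delta\le1$ and $\operatorname{viol}(V)\le(\delta/2)^{2^{Crk}}$, then some $U\in\mathcal S_{r,k}$ satisfies $\|U-V\|_F\le\delta$.*

*(b) Suppose each row of $V$ has at most $m$ nonzeros, $d\ge mrk$, and $|\langle v_i,v_j\rangle|\le\varepsilon$ for $i\ne j$. Then some $U\in\mathcal S_{mr,k}$ satisfies $\|u_j-v_j\|_2\le\sqrt{mr\varepsilon}$ for all $j$.*

Part (a) follows from a known separation bound [12]. Part (b) is an elementary repair, similar to the two-column update of [9]. For frames with at most $m_0$ nonzeros per row and enough unused features, the required tolerance thus passes from doubly exponential to constant as the budget grows from $(1+c)r$ to $m_0r$.

**Corollary 4.2.1 (The required tolerance).** *Fix $r\ge r_1$ and $0<\delta\le c/2$. Let $\varepsilon^*(k)$ be the supremum of all $\varepsilon$ such that*
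$$\operatorname{Tr}(V^\top AV)\le\Phi_r(A)+\delta k\|A\|_2$$
*for every $d$, every positive semidefinite $A$, and every $r$-sparse frame $V$ with $\operatorname{viol}(V)\le\varepsilon$. For all large $k$,*
$$k^c\le\log\log\frac1{\varepsilon^*(k)}\le Crk.$$

### 4.3 Hardness of Certification

By Corollary 4.2.1, checking orthogonality to polynomially many bits does not certify the explained variance, even approximately. Other kinds of certificate are unlikely to exist.

**Theorem 4.3 (Approximation is $\exists\mathbb R$-hard).** *There are absolute constants $r_0$ and $c_1>0$ for which the following task is $\exists\mathbb R$-hard. Given $k$ and a rational positive semidefinite matrix $A$, distinguish*
$$\Phi_{r_0}(A)\ge(1-c_1/2)k\qquad\text{from}\qquad\Phi_{r_0}(A)\le(1-c_1)k.$$

Deciding whether $\Phi_r(A)$ is at least a given rational number belongs to $\exists\mathbb R$, since supports can be described by $0/1$ variables. So this constant-factor approximation is as hard as the exact decision problem.

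## 5 Conclusion

Approximate and exact orthogonality define different SPCA problems. Their values can differ by a constant factor until the tolerance is doubly exponentially small in the number of components. These are worst-case statements, and our constants are far too large to be seen in experiments. Two questions remain open: the true growth of $\log\log(1/\varepsilon^*)$ between $k^c$ and $k$, and the smallest sparsity at which rounding fails.

## A Theoretical Appendix

### A.1 Auxiliary Results and Key Lemmas

**Auxiliary results.** We use three published facts.

1. **Expanders [2].** For some constant $D$ and every $N\ge1$, one can construct in polynomial time a $D$-regular multigraph on $N$ vertices, loops allowed, whose random walk has all nontrivial eigenvalues in $[-1/2,1/2]$. At least $D|S|/4$ edges leave any set $S$ of at most $N/2$ vertices.

2. **Separation bound [12, Theorem 1].** Let a nonempty compact connected set in $\mathbb R^n$, $n\ge2$, be defined by $m$ non-strict polynomial inequalities. Suppose these polynomials and a polynomial $g$ have degree at most four and integer coefficients bounded in absolute value by $H\ge2n+2m$. If the minimum of $g$ on the set is positive, it is at least $(16H4^n)^{-n8^n}$.

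3. **ETR-INV [1].** It is $\exists\mathbb R$-complete to decide whether equations of the forms $x=1$, $x+y=z$, $xy=1$ have a solution with all variables in $[1/2,2]$.

**Key lemmas.** The following lemmas are proved in Appendices A.6 and A.5, respectively.

**Lemma A.1 (Amplification that preserves residuals).** *There are absolute constants $B$ and $c_0>0$ with the following property. Any system $\mathcal E$ of $n\ge2$ small equations can be converted in polynomial time into a $B$-bounded elementary system $\mathcal E'$ of at most $n^B$ equations. There is a map $\Psi$ from $[-1,1]$-valued assignments of $\mathcal E$ to $[1,B]$-valued assignments of $\mathcal E'$, and:*

*(i) $\operatorname{res}(\mathcal E',\Psi(y))\le B\operatorname{res}(\mathcal E,y)$;*

*(ii) $\Psi$ is $B$-Lipschitz in the maximum norm, and maps dyadic rationals to dyadic rationals in polynomial time;*

*(iii) if $\mathcal E$ has no real solution, then $\operatorname{unsat}(\mathcal E')\ge c_0$.*

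**Lemma A.2 (Soundness of the encoding).** *There is an absolute constant $c_1\in(0,1)$ with the following property. Let $V$ be the frame (1) of a system with $\operatorname{unsat}\ge c_0$. Suppose $\|V^\top V-I\|_2\le c_1$ and $R\le(r_0+c_1)t$. Suppose also that:*

*(P1) every set $S$ of at most $2^R$ columns contains at most $\Delta|S|$ adjacent pairs, summed over the layers;*

*(P2) at most $c_1k$ pairs of columns are adjacent in more than one layer.*

*Then $\Phi_R(VV^\top)\le(1-c_1)k$.*

### A.2 Proof of Theorem 4.1

**Step 1. Choosing the system.** Consider the small equations
$$2y_0-1=0,\qquad y_{i+1}-y_i^2=0\quad(0\le i<n),\qquad y_n=0.$$
They have no solution, and $y_i=2^{-2^i}$ has residual $2^{-2^n}$. Lemma A.1 gives an elementary system with $\operatorname{unsat}\ge c_0$ and an assignment with residual at most $B2^{-2^n}$.

Take $n=\lfloor k^{c_2}\rfloor$, with $c_2>0$ so small that the template has $k'\le k$ columns for large $k$. Use $\lfloor k/k'\rfloor$ disjoint copies of the system. This changes neither $\operatorname{unsat}$ nor the residual, and it gives at least $k/2$ columns. Append empty columns to reach exactly $k$.

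Let $t=\lfloor r/r_0\rfloor$. The frame (1) is $r$-sparse and has at most $rk$ nonzero rows. By (2),
$$\operatorname{viol}(V)\le kB2^{-2^n}\le2^{-2^{k^c}}$$
for $c<c_2$ and large $k$. Choose also $c\le c_1/(4r_0)$, and choose $r_1$ so that $t\ge2r_0/c_1$. Then
$$R\le tr_0+r_0+c(t+1)r_0\le(r_0+c_1)t.$$

**Step 2. Choosing the permutations.** Let the $\Pi_l$ be independent and uniform, and put $M=2^R$. We keep $r$ fixed and let $k\to\infty$.

A given pair is adjacent in a given layer with probability at most $\Delta/(k-1)$. So the expected number of pairs adjacent in two layers is $O(t^2\Delta^2)$, and (P2) holds with probability $1-o(1)$.

For (P1), fix a set $S$ of $s\le M$ columns. In each layer $l$, take a spanning forest of the adjacency graph induced on $S$, and let it have $e_l$ edges. A component with $j\ge2$ vertices has at most $\Delta j/2\le\Delta(j-1)$ edges. Thus (P1) can fail at $S$ only if $\sum_le_l\ge s+1$.

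A prescribed forest on $S$ with $e$ edges appears in a layer with probability at most $(\Delta/(k-M))^e$. To see this, reveal the permutation one vertex at a time, parents before children. There are at most $k^s$ choices of $S$, and the number of choices of forests does not depend on $k$. A union bound shows that (P1) fails with probability $O(1/k)$.

**Step 3. Collecting the bounds.** Fix permutations satisfying (P1) and (P2). Lemma A.2 gives $\Phi_R(A)\le(1-c_1)k\le(1-c)k$. Also $\operatorname{Tr}(V^\top AV)=\|V^\top V\|_F^2\ge k$. Finally, every $U\in\mathcal S_{R,k}$ satisfies
$$\operatorname{Tr}(U^\top AU)\ge\sum_j\langle u_j,v_j\rangle^2\ge\sum_j\bigl(2\langle u_j,v_j\rangle-1\bigr)=k-\|U-V\|_F^2.\tag{3}$$
This gives the distance bound. ∎

### A.3 Proofs of Theorem 4.2 and Corollary 4.2.1

*Part (a).* The case $k=1$ is trivial. Otherwise, regard the nonzero positions of $V$ as $n$ unknown entries of a matrix $X$, so that $2\le k\le n\le rk$. Let $N=\lceil n/\delta\rceil$. Take a closed cube of the grid $N^{-1}\mathbb Z^n$ that contains $V$. It has diameter at most $\delta$ and is defined by $2n$ integer linear inequalities.

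Apply the separation bound to $g(X)=\|X^\top X-I\|_F^2$ with $H=6n/\delta$. The minimum of $g$ on the cube is either zero or at least $(96n4^n/\delta)^{-n8^n}$. For a large enough $C$, we have $g(V)\le\operatorname{viol}(V)^2$ below this bound. Hence the cube contains a zero of $g$, which is the required $U$.

*Part (b).* Each column shares a row with at most $r(m-1)$ others. For each pair $i<j$ with $g=\langle v_i,v_j\rangle\ne0$, take an unused row. Put $\sqrt{|g|}$ in column $i$ and $-\operatorname{sign}(g)\sqrt{|g|}$ in column $j$. There are enough rows, since $rk+r(m-1)k/2\le d$.

The columns are now orthogonal and $mr$-sparse. The vector added to $v_j$ is orthogonal to $v_j$ and has norm at most $\sqrt{mr\varepsilon}$. This norm is the tangent of the angle by which the column turns, so it bounds $\|u_j-v_j\|_2$ after normalization. ∎

*Corollary 4.2.1.* In Theorem 4.1 we have $\|A\|_2<2$, so $\delta k\|A\|_2<ck$. Hence $\varepsilon^*(k)\le2^{-2^{k^c}}$. For the other direction, apply part (a) with $\delta/2$ and use
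$$|\operatorname{Tr}(V^\top AV)-\operatorname{Tr}(U^\top AU)|\le\|A\|_2\|U-V\|_F\|U+V\|_F\le\delta\sqrt k\,\|A\|_2.$$
This gives $\varepsilon^*(k)\ge(\delta/4)^{2^{Crk}}$. ∎

### A.4 Proof of Theorem 4.3

We reduce from ETR-INV. We first rescale the instance so that all its solutions lie near a known point.

Let $N$ be a large constant. Introduce the equations $\omega_0=1$ and $2\omega_{i+1}=\omega_i$ for $0\le i<N$, and write $\omega=\omega_N$. Replace each variable $x$ by a variable $X$, representing $\omega x$. The three forms of equation become
$$X=\omega,\qquad X+Y=Z,\qquad XY=\omega^2.$$
Enforce the range of $x$ with two new variables and the equations
$$2\omega X-\omega^2=(X')^2,\qquad 2\omega^2-\omega X=(X'')^2.$$
The resulting system $\mathcal E$ consists of small equations, and it is solvable exactly when the instance is.

Let $y^0$ set $\omega_i=2^{-i}$ and all other variables to zero. Then $\operatorname{res}(\mathcal E,y^0)\le2^{-N}$. Every solution is $[-1,1]$-valued and lies within $2^{1-N}$ of $y^0$ in the maximum norm.

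Apply Lemma A.1. Let $V(y)$ be the frame (1) built from $\Psi(y)$ with $t=1$ and $\Pi_1=I$. Output $k$ and $A=V(y^0)V(y^0)^\top$. This matrix is a sum of terms $ww^\top/\|w\|_2^2$ with rational $w$, so it is rational and computable in polynomial time. None of the constants $B,C,c_1$ depends on $N$.

Suppose $\mathcal E$ has a solution $y^*$. Then $V(y^*)\in\mathcal S_{r_0,k}$ by (2). Each column of $V(y)$ is a $C$-Lipschitz function of $y$. So (3) gives $\Phi_{r_0}(A)\ge(1-C4^{-N})k\ge(1-c_1/2)k$ for large $N$.

Suppose instead that $\mathcal E$ has no solution. For one layer, (P1) and (P2) hold automatically. By (2), $\|V(y^0)^\top V(y^0)-I\|_2\le B2^{-N}\le c_1$. Lemma A.2 gives $\Phi_{r_0}(A)\le(1-c_1)k$. ∎

### A.5 Proof of Lemma A.2

Suppose that $U\in\mathcal S_{R,k}$ has $\|V^\top U\|_F^2>(1-c_1)k$. The constants $C$ below do not depend on $c_1$ or $t$.

**Step 1. Matching the columns.** Let $u$ be a column of $U$. Put $w=V^\top u$ and $e=1-(1-c_1)\|w\|_2^2$. Then
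$$\|u-Vw\|_2^2=1-2\|w\|_2^2+w^\top V^\top Vw\le e.$$
Each column of $V$ has at least $0.8tr_0$ private rows, and $R\le1.2tr_0$. Let $j^*$ index a column whose private rows meet the support of $u$ most often. For each $j\ne j^*$, the support of $u$ meets at most $0.6tr_0$ private rows of $v_j$, so it misses at least $0.2tr_0\ge t$ of them. On each missed row, $u-Vw$ has magnitude at least $\beta|w_j|/\sqrt t$. Therefore
$$\beta^2\sum_{j\ne j^*}w_j^2\le e.$$
Since $\|w\|_2^2\ge1-e$, we get $w_{j^*}^2\ge1-2e/\beta^2$, and so
$$\min_\pm\|u\pm v_{j^*}\|_2^2=2-2|w_{j^*}|\le4e/\beta^2.$$

The values $e$ sum to at most $2c_1k$ over the columns of $U$. Columns whose squared distance in the last display is below $1/2$ have distinct indices $j^*$, because orthonormal vectors are at distance $\sqrt2$. Match the other columns arbitrarily to the remaining indices. With the better sign, their squared distances are at most $2$, so they grow by a factor of at most four. After permuting the columns of $U$ and changing signs, we therefore have
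$$\|U-V\|_F^2\le32c_1k/\beta^2.\tag{4}$$

**Step 2. Bounding the rows of $U$.** Every row of $U$ has at most $2^{R-1}$ nonzeros, by the usual argument for Kraft's inequality. Consider the columns that are nonzero in a given row, with signs chosen to make those entries positive. Any two of them are orthogonal, so they have opposite signs in some other row.

Assign independent uniform signs to the other rows. Each of these columns agrees with the random signs on the rest of its support with probability at least $2^{-(R-1)}$. These events are disjoint, which proves the bound.

**Step 3. Finding a nearly intact layer.** Call a position *lost* if $V$ is nonzero there and $U$ is zero or has the opposite sign. Call it *new* if $U$ is nonzero there and $V$ is zero. Each lost position contributes at least $\beta^2/t$ to (4), so at most $Cc_1tk$ positions are lost. Each column of $V$ has exactly $tr_0$ nonzeros, and $R\le tr_0+c_1t$. Hence at most $Cc_1tk$ positions are new.

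Consider a link between columns $i,j$ in layer $l$. Call it *spoiled* if $u_i$ and $u_j$ are both nonzero in some row other than the template rows that $v_i$ and $v_j$ share in layer $l$. There are two cases.

- Both $v_i$ and $v_j$ are nonzero in that row. Within one layer, linked columns share only template rows, so this row belongs to another layer. By (P2), there are at most $c_1tk$ such links.
- The row contains $\nu\ge1$ new positions. Then $U$ has at most $\nu+m_0\le(m_0+1)\nu$ nonzeros in it. By Step 2 and (P1), the row spoils at most $\Delta(m_0+1)\nu$ links over all layers.

Thus at most $Cc_1tk$ links are spoiled. Some layer has at most $Cc_1k$ lost positions and spoiled links in total. Fix that layer.

**Step 4. Decoding an assignment.** The *gadget* of an equation consists of its columns $F,G$, their ties, the columns of its variables, and the links among these. Call the equation *intact* if its gadget has no lost position and no spoiled link in the chosen layer. The system is $B$-bounded and has at least $k/C$ equations. So all but a fraction $Cc_1$ of the equations are intact.

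Use a tilde for the restriction of a column of $U$ to the support of the corresponding template column in this layer. In an intact gadget these restrictions have the signs of the template, and linked restrictions are exactly orthogonal. Define
$$\tilde x=-\tilde\pi_x(x^0)/\tilde\pi_x(x^1),$$
with an arbitrary value if the denominator vanishes.

Consider a tie in an intact gadget. In the plane of the rows $a,o$, consecutive vectors in the chain $\tilde f^+,\tilde g^-,\tilde g^+,\tilde f^-$ are nonzero and orthogonal. Hence $\tilde f^+$ and $\tilde f^-$ are orthogonal in that plane. The other chain gives the same conclusion for the rows $b,o$. So
$$\tilde f^+(a)\tilde f^-(a)=-\tilde f^+(o)\tilde f^-(o)=\tilde f^+(b)\tilde f^-(b).$$
On the rows $a,b$, the vectors $\tilde f^+$, $\tilde f^-$ and the equation column are all orthogonal to $\tilde p$, so they are parallel. The display then shows that the equation column has entries of equal magnitude at $a$ and $b$.

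Thus the entries displayed as $\pm1$ have a common magnitude within $\tilde F$, and likewise within $\tilde G$. The links to the variable columns give $\tilde F(x^1)=\tilde x\tilde F(x^0)$ for each variable $x$ of the equation. For the equation $x^2=y$ they also give $\tilde G(x^1)=\tilde x\tilde G(x^0)$.

It follows that $\tilde F$ and $\tilde G$ are positive multiples of the columns in the table of Section 3, evaluated at the decoded assignment. Their orthogonality says that the equation holds exactly. Hence $\operatorname{unsat}\le Cc_1$, which is a contradiction for small enough $c_1$. ∎

### A.6 Proof of Lemma A.1

We follow the scheme of [10, 19, 4], using the linearity test of [5] and the quadratic test of [3]. Two integer constants are chosen along the way: first $q$, then $\kappa$.

A *$\kappa$-equation* has the form $P=0$ or $P=2^{-\kappa}$, where $P$ is as in a small equation. Steps 1–4 describe one round. A round converts a system of $n\ge q$ such equations, with $\operatorname{unsat}=\mu$, into a system of $\kappa$-equations that is larger by a constant factor. We ensure $n\ge q$ at the start by repeating the list.

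**Step 1. Building a constraint graph.** The vertices are the equations. A *label* of a vertex assigns real values to its variables. For each variable, place an expander on the equations containing it, whose edges require agreement on that variable. Give each vertex a loop that requires its equation.

Add a constraint-free expander on all vertices, and constraint-free loops to make every degree $D_0=9D+1$. The nontrivial eigenvalues of the random walk then have magnitude at most $\lambda=0.95$. We count edges with their direction, so there are $D_0n$ of them.

Every labeling violates at least $\mu n/5$ edges. Indeed, give each variable its most frequent value. Each other value occupies at most half of that variable's expander, and all edges leaving its class are violated. So the number of label entries that disagree with this assignment is at most four times the number of violated edges. An equation that fails under the assignment has such an entry or a violated loop.

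**Step 2. Amplifying along walks.** A *view* of a vertex assigns labels to all vertices within distance $2q$. Pad the views with zeros to a common dimension $s$, which depends only on $q$.

A *test* consists of a uniform length $p\in\{1,\dots,2q\}$ and a random walk $a=v_0,\dots,v_p=b$ with uniform start. It accepts if the views of $a$ and $b$ give the same labels to $v_0,\dots,v_p$, and these labels satisfy the edges of the walk. By taking prefixes of walks of length $2q$, we regard this as a uniform choice among $2qnD_0^{2q}$ tests.

Fix arbitrary views. The *opinion* about a vertex $v$ is the label given to $v$ by the endpoint of a random walk from $v$, with length uniform in $\{0,\dots,q-1\}$. Let $\sigma(v)$ be a most likely opinion. By Step 1 and $n\ge q$, there is a set $J$ of edges violated by $\sigma$ whose density $\phi$ satisfies
$$\min\{\mu/(5D_0),\,1/q\}\le\phi\le2/q.$$
For a random test, let $Y=0$ if it accepts. Otherwise let $Y$ count the steps $(v_i,v_{i+1})\in J$ with $i<q$ and $j:=p-1-i<q$.

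Fix $(v,w)\in J$. Take $i,j$ independent and uniform in $\{0,\dots,q-1\}$, and extend this edge randomly by $i$ steps backward and $j$ steps forward. The endpoints $a,b$ are independent, and they supply opinions about $v$ and $w$ respectively. There are two cases.

- Both $\sigma(v)$ and $\sigma(w)$ have probability at least $1/2$. Then both occur with probability at least $1/4$, and in that event the test rejects.
- One of them, say $\sigma(v)$, has probability below $1/2$. Then for every $b$, the view of $a$ disagrees with that of $b$ at $v$ with probability above $1/2$.

Summing over the $q^2$ pairs $(i,j)$ gives
$$\mathbb EY\ge\frac{q^2}{2q}\cdot\frac\phi4=\frac{q\phi}8.$$

Two steps separated by $g\ge0$ other steps both lie in $J$ with probability at most $\phi^2+\lambda^g\phi$. This is the eigenvalue bound applied to the fractions of incoming and of outgoing edges that lie in $J$ at each vertex. Both functions have mean $\phi$ and mean square at most $\phi$. Since $Y$ is at most the number of steps in $J$,
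$$\mathbb EY^2\le2q\phi+4q^2\phi^2+\frac{4q\phi}{1-\lambda}\le90q\phi.$$
By Cauchy–Schwarz, the fraction of rejecting tests is at least
$$q\phi/5760\ge c_3\min\{q\mu,1\},\tag{5}$$
where $c_3>0$ does not depend on $q$ or $\kappa$.

**Step 3. Returning to scalar equations.** For a test $T$ with endpoints $a,b$, consider the vector
$$\xi=(1,\tfrac12,\dots,2^{-\kappa},\text{view of }a,\text{view of }b)\in\mathbb R^h,\qquad h=\kappa+1+2s,$$
indexed from zero. The acceptance conditions and the relations $2\xi_{i+1}=\xi_i$ for $0\le i<\kappa$ form at most $M=18q+8+\kappa$ equations. Replace the constant $2^{-\kappa}$ by $\xi_\kappa$, and homogenize with $\xi_0$. The equations become $\langle Q_i,\xi\xi^\top\rangle=0$, where each $Q_i$ is an integer matrix with entrywise $\ell_1$ norm at most $9$.

Put $\rho=h^2+9M$ and $L=100\rho$. A *table* of dimension $e$ is a family of real variables $f(x)$ indexed by $x\in\{-2L,\dots,2L\}^e$. For an integer vector $\alpha$ with $\|\alpha\|_1\le\rho$, the *probe* $[\alpha]_f$ is $f(x+\alpha)-f(x)$, with a fresh uniform $x\in\Omega=\{1,\dots,L\}^e$.

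Each vertex $a$ gets a table $f_a$ of dimension $s$. Each test $T$ gets a table $f_T$ indexed by $h\times h$ matrices. We omit the subscript on probes of $f_T$. With $\mathbf e_0$ the zeroth coordinate vector, a test has eight kinds of check:

- *Linearity (three kinds):* $f(x)+f(x')=f(x+x')$ for independent uniform $x,x'\in\Omega$, for each of $f_a,f_b,f_T$.
- *Normalization:* $[\mathbf e_0\mathbf e_0^\top]=2^{-\kappa}$.
- *Rank one:* $[\alpha\gamma^\top]\,[\mathbf e_0\mathbf e_0^\top]=[\alpha\mathbf e_0^\top]\,[\gamma\mathbf e_0^\top]$ for independent uniform $\alpha,\gamma\in\{0,1\}^h$.
- *Constraints:* $[\sum_{i\in I}Q_i]=0$ for a uniform subset $I$.
- *Consistency (two kinds):* $[\alpha]_{f_a}=[\alpha'\mathbf e_0^\top]$ for uniform $\alpha\in\{0,1\}^s$, where $\alpha'$ places $\alpha$ in the coordinates of the view of $a$. The same check is made for $b$.

List the checks for all tests and all random choices, with repetitions that give every test and kind equal weight. Each check is a $\kappa$-equation. This is the new system.

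To bound its $\operatorname{unsat}$, first suppose that a table $f$ fails its linearity check with probability at most $0.01$. If $\|\alpha\|_1\le\rho$, then $x+\alpha\notin\Omega$ with probability at most $0.01$. So with probability at least $0.96$,
$$f(x+\alpha)+f(x')=f(x+x'+\alpha)=f(x)+f(x'+\alpha).$$
Two independent probes at $\alpha$ therefore agree with probability at least $0.96$. Hence the probe takes one value $\Lambda(\alpha)$ with at least that probability.

Suppose $\alpha$, $\gamma$ and $\alpha+\gamma$ all have $\ell_1$ norm at most $\rho$. In the identity
$$f(x+\alpha+\gamma)-f(x)=\bigl(f(x+\alpha)-f(x)\bigr)+\bigl(f(x+\alpha+\gamma)-f(x+\alpha)\bigr),$$
all three differences take their typical values with probability at least $0.87$. Thus $\Lambda(\alpha+\gamma)=\Lambda(\alpha)+\Lambda(\gamma)$. Building $\alpha$ from signed coordinate vectors gives $\Lambda(\alpha)=2^{-\kappa}\langle\alpha,z\rangle$ for some $z$. We call $z$ the *decoding* of $f$.

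Now take any assignment to the tables. Let the view of $a$ be the decoding of $f_a$, or an arbitrary vector if its linearity check fails more often than $0.01$. Suppose each kind of check of a test $T$ fails with probability at most $0.01$. Let the matrix $Z$ decode $f_T$, and put $\zeta=Z\mathbf e_0$. A nonzero linear form is nonzero on at least half of all $0/1$ vectors, and a nonzero bilinear form on at least a quarter of all pairs. We conclude as follows.

- Normalization gives $Z_{00}=1$.
- If $Z\ne\zeta\zeta^\top$, the rank-one check would fail with probability at least $1/4-4(0.04)>0.01$.
- If some $\langle Q_i,Z\rangle\ne0$, the constraint check would fail with probability at least $1/2-0.04$.
- If $\zeta$ disagreed with either view, a consistency check would fail with probability at least $1/2-0.08$.

So $\zeta$ is the vector $\xi$ of the decoded views, and $T$ accepts them. Every rejecting test therefore violates at least a fraction $1/800$ of its checks.

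Put $c_4=c_3/800$ and fix $q\ge2/c_4$. By (5), the new system has
$$\operatorname{unsat}\ge\min\{2\mu,c_4\}.\tag{6}$$

**Step 4. Tracking approximate solutions.** A $[-1,1]$-valued assignment $y$ determines labels, views and vectors $\xi$ by copying its values. Set
$$f_a(x)=2^{-\kappa}\langle x,\text{view of }a\rangle,\qquad f_T(x)=2^{-\kappa}\langle x,\xi\xi^\top\rangle.$$
For fixed $q$, the numbers $h,M,L$ are polynomial in $\kappa$. We can therefore fix $\kappa$ with $2^\kappa\ge4Lh^2\ge M$.

The new values then lie in $[-1,1]$ and are $1$-Lipschitz functions of $y$. All checks hold exactly except possibly the constraint checks. Their residual is at most $2^{-\kappa}M$ times the old residual. So a round does not increase the residual.

**Step 5. Iterating and making the system elementary.** Let $n$ now be the original number of equations, and perform $\lceil\log n\rceil$ rounds. The size remains polynomial in $n$. An unsolvable system starts with $\mu\ge1/n$, so by (6) it ends with $\operatorname{unsat}\ge c_4$. Each round at most doubles the bit length of dyadic values, up to an additive constant. Hence the composed map is computable in polynomial time.

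Apply Step 1 once more, and read its edge constraints as equations in the label entries. Each variable now occurs a bounded number of times. The size and $\operatorname{unsat}$ change by at most constant factors, and copying values preserves the residual.

Finally, replace each variable $y$ by $x=y+2$, whose assigned value lies in $[1,3]$. Multiply each equation by $2^{\kappa+1}$, so that its coefficients are even integers. Remove mixed products using
$$2x_ix_j=(x_i+x_j)^2-x_i^2-x_j^2.$$
Move negative terms to the opposite side and add $1$ to both sides. Each side is now a sum of a bounded number of terms of the forms $1$, $x_i$, $x_i^2$ and $(x_i+x_j)^2$.

For each equation separately, introduce a fresh variable for every inner sum $x_i+x_j$, every term and every partial sum. Define each by an elementary equation, and equate the two final sums. Discard unused variables.

The assigned values of the fresh variables lie between $1$ and a constant, and they are Lipschitz in $y$. The defining equations hold exactly at these values. The final equality has $2^{\kappa+1}$ times the original residual. Conversely, any real assignment that satisfies all these elementary equations satisfies the equation they came from, so $\operatorname{unsat}$ falls by at most a constant factor. Taking $B$ large and $c_0$ small proves the lemma. ∎
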